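# Moment-based Value Representation and the Limits of Optimal Coordination in Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition coordinates optimally when every self-transition node (STN) of its transition diagram is optimal. We determine what this requirement costs under stochastic rewards. Consider $n$ agents with $m$ actions each. Suppose a learner has size $D$, combines at most $k$ rewards of one joint action in a training target, and always has a cycle of at most $P$ nodes, where $P=1$ means an STN. We prove that the least worst-case loss of such a learner is

$$\tanh^2\!\left(\frac{1}{2k}\ln\frac{m^n}{PD}\right),$$

up to factors polynomial in $n,m,k$ inside the logarithm. The lower bound holds for arbitrary architectures, weights, targets and visitation distributions. It is matched by moment-based value representation (MVR), which fits linear decompositions to products of rewards and combines them with a Chebyshev polynomial. In particular, for a fixed action gap $\Delta$, a learner of polynomial size can make the optimal node the unique STN with $(1+o(1))\,n\ln m/(2\operatorname{artanh}\sqrt\Delta)$ rewards per target, and no fewer. We also determine the sharp dependence on the horizon in Markov games.

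## 1 Introduction

Value decomposition replaces the table of $m^n$ joint action values by a few utility functions (Sunehag et al., 2017; Rashid et al., 2018). The saving comes with relative overgeneralization (RO): a good joint action is missed because its neighbours are poor. One family of remedies restores a complete representation (Son et al., 2019; Wang et al., 2020). Another keeps the representation small and biases its targets toward good outcomes (Lauer & Riedmiller, 2000; Wan et al., 2022). Appendix A discusses both.

Wan et al. (2022) gave the second approach a precise goal. Training induces a transition diagram, its STNs are the possible convergences, and the optimal node should be the only STN. They concluded that a biased representation makes a complete one unnecessary. Their analysis classifies a joint action as superior or inferior by its exact true Q value, whereas their algorithm classifies it by one sampled return. In a stochastic task, one return cannot distinguish a superior action from a lucky one. This leaves a basic question: *how much representation does optimal coordination need when targets are built from finitely many rewards?*

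We answer this question with one relation. Let $D$ be the size of the learner, $k$ the number of rewards of a joint action that enter one target, and $P$ the length of the cycles that it is allowed. Up to polynomial factors, loss $\Delta$ is achievable exactly when

$$
\underbrace{D}_{\text{capacity}}\cdot\underbrace{P}_{\text{instability}}\cdot\underbrace{\left(\frac{1+\sqrt\Delta}{1-\sqrt\Delta}\right)^{k}}_{\text{replay}}\;\ge\; m^n. \tag{1}
$$

With one reward per target, a convergent learner needs an essentially complete representation. Each further reward divides the required size by a fixed factor, and a number of rewards linear in $n$ removes the exponential cost.

Our contributions are as follows. (1) We prove the necessity of Eq. 1 for every learner in the model of Section 2. (2) We introduce MVR, which attains it. In its smallest form, MVR is a linear decomposition with a unique STN, reached from every node within $n$ transitions. (3) We obtain the sharp number of rewards needed for optimal consistency, and its sharp growth with the horizon.

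Like the analysis of Wan et al., ours concerns transitions driven by expected updates. It does not reduce the total number of samples, which is exponential for any method on unstructured games.

## 2 Preliminaries

### 2.1 Stochastic Cooperative Games

There are $n\ge2$ agents with a common action set $A$ of size $m\ge2$. Let $N=m^n$. Playing a joint action $u\in A^n$ returns an independent shared reward in $[0,1]$ whose mean $Q(u)$ is the *true Q value*. Write $Q^*=\max_uQ(u)$. A game is *Bernoulli* if all rewards lie in $\{0,1\}$. It has *gap* $\Delta$ if one joint action exceeds all others by at least $\Delta$. Multi-step tasks are treated in Section 5.2.

We write $T_k$ for the Chebyshev polynomial of degree $k\ge1$. It satisfies $|T_k|\le1$ on $[-1,1]$, it increases on $[1,\infty)$, and

$$T_k(2\cosh^2x-1)=\cosh(2kx). \tag{2}$$

### 2.2 Learners and Transition Diagrams

**Definition 1 (Learner).** A learner of *size* $D$ and *depth* $k$ has at most $2^D$ nodes. Each node $\theta$ specifies:

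- a greedy action $\hat u_\theta$;
- a set of at most $D$ *anchor* actions, including $\hat u_\theta$, whose exact true Q values $z$ are supplied for free;
- a visitation distribution $\pi_\theta$ on $A^n$;
- a bounded measurable function $g_\theta$ with values in $\mathbb R^D$.

The *statistic* of the node is

$$F_\theta=\mathbb E\big[g_\theta(z,u,r_1,\dots,r_k)\big],$$

where $u\sim\pi_\theta$ and $r_1,\dots,r_k$ are independent rewards of $u$. The successor of $\theta$ is $\Gamma(\theta,z,F_\theta)$, for an arbitrary function $\Gamma$.

For example, take a network with $d$ parameters of $b$ bits each, counting auxiliary critics and optimizer state. Let $\theta$ be the parameters, $g_\theta$ the gradient of any per-sample loss, and $\Gamma$ the rounded gradient step. This is a learner of size $bd$ and depth 1. The definition therefore covers the expected updates of VDN, QMIX, QTRAN, QPLEX and weighted QMIX, and of inferior target shaping with sampled returns. It also allows exact regression, normalization by expected statistics, and unbounded importance weights.

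**Definition 2 (Period and loss).** In a given game, the successor map is the *transition diagram*. An *STN* is a node that is its own successor. A learner has *period at most* $P$ if its diagram has a cycle of length at most $P$ in every game. Its *loss* is the supremum of $Q^*-Q(\hat u_\theta)$ over all games and all nodes $\theta$ on cycles.

Let $\Delta(D,P,k)$ be the infimum of the loss over learners of size $D$, depth $k$ and period at most $P$.

## 3 Investigation of Non-optimal STNs under Stochastic Rewards

We first express the statistic in terms of the true Q values. We then show that the expression forces non-optimal STNs unless Eq. 1 holds.

### 3.1 Expression of the Statistic

In a Bernoulli game, a reward string with $j$ ones has probability $Q(u)^j(1-Q(u))^{k-j}$. Hence, once the anchor values are fixed,

$$F_\theta=\text{const}+\sum_{u\text{ not an anchor}} f_{\theta,u}\big(Q(u)\big), \tag{3}$$

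where each $f_{\theta,u}:\mathbb R\to\mathbb R^D$ is a polynomial of degree at most $k$. We use nothing else about $g_\theta$ and $\pi_\theta$.

For $k=1$, the games with a given statistic form an affine set, and a dimension count finds many of them. For $k\ge2$, this argument fails. The single statistic $\sum_u(Q(u)-c(u))^2$ can vanish at just one game, and the node may choose $c$ in response to the game. A lower bound must therefore use both the dimension of the statistic and the number of nodes.

### 3.2 A Necessary Condition for Optimal Coordination

Put

$$L_-=\ln\frac{N}{12800\,k^6\,PD\,\ln N},\qquad \Delta_-=\tanh^2\frac{L_-}{2k}. \tag{4}$$

**Theorem 1.** Suppose $L_->0$. For every learner of size $D$ and depth $k$, there is a Bernoulli game $Q$ with the following property. For every list of $P$ nodes, there is a Bernoulli game $Q'$ such that:

1. each listed node has the same successor in $Q'$ as in $Q$;
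2. some action $u_0$, greedy at none of the listed nodes, has $Q'(u_0)=1$, while $Q'(u)\le1-\Delta_-$ for all $u\ne u_0$.

Listing a cycle of $Q$ gives $\Delta(D,P,k)\ge\Delta_-$. Every node of the resulting cycle in $Q'$ loses at least $\Delta_-$.

A favourable initialization does not avoid the bound if convergence is fast. If the learner always reaches an STN in fewer than $P$ transitions from a fixed initial node, list that path. In $Q'$, the same initial node leads to a non-optimal STN.

The proof is in Appendix B. We draw the true Q values at random from Chebyshev points of $[0,1-\Delta_-]$ and then raise one of them to 1. Chebyshev's extremal inequality bounds the resulting change in the statistic. Small changes to the other values cancel it *exactly*. The main difficulty is that the polynomials in Eq. 3 may have arbitrarily different scales, and the nodes are selected after the game. We handle both with a reweighting lemma that applies to all lists of nodes at once.

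## 4 Moment-based Value Representation

MVR has two components. Moment utilities record unbiased information about powers of the true Q values. Chebyshev target shaping turns this information into individual greedy actions. The proofs for this section are in Appendix C.

### 4.1 Moment Utilities

For a prefix $p=(u_1,\dots,u_i)$, let $\operatorname{avg}_p$ denote the average over all joint actions that extend $p$. Define

$$M_j(p)=\operatorname{avg}_pQ(u)^j=\operatorname{avg}_p\mathbb E[r_1\cdots r_j\mid u],\qquad 1\le j\le k. \tag{5}$$

A node of MVR is a joint action $\hat u$. Agent $i$ learns the $km$ numbers $M_j(\hat u_{<i},a)$, for $a\in A$. Each is an ordinary regression on a product of rewards, with the earlier agents acting greedily and the later agents acting uniformly.

To use additional capacity, treat the first $\ell\ge1$ agents as one *head* with action set $A^\ell$. The head learns $M_j(p)$ for every $p\in A^\ell$. The case $\ell=1$ is fully decomposed, and $\ell=n$ is a complete table.

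### 4.2 Chebyshev Target Shaping

For a level $v>0$, define the shaped utility

$$W_v(p)=\operatorname{avg}_p\,T_k\!\left(\frac{2Q(u)}{v}-1\right). \tag{6}$$

It is a known linear combination of $1,M_1(p),\dots,M_k(p)$. Actions with $Q(u)\le v$ contribute at most 1 in absolute value, while actions above $v$ are strongly amplified.

> **Algorithm 1: one transition of MVR from node $\hat u$**
>
> 1. Fit the moment utilities of the head and of every agent $i>\ell$.
> 2. If all moments of the head vanish, move to a fixed default node.
> 3. Otherwise, let $v$ be the largest level with $\max_{p\in A^\ell}W_v(p)\ge2$.
> 4. The head selects $\arg\max_{p\in A^\ell}W_v(p)$. Each agent $i>\ell$ selects $\arg\max_aW_v(\hat u_{<i},a)$. Ties are broken in a fixed order.

For $\ell=1$, step 4 maximizes the sum of the utilities $U_i(a)=W_v(\hat u_{<i},a)$. Thus the individual greedy actions agree with the greedy action of a linear decomposition.

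**Theorem 2.** MVR has depth $k$ and size $k(m^\ell+(n-\ell)m)$. In every game it has exactly one STN $\hat u$, which is reached from every node within $n$ transitions. Moreover,

$$Q(\hat u)\ \ge\ \operatorname{sech}^2\!\left(\frac{\ln(6m^{n-\ell})}{2k}\right)Q^*. \tag{7}$$

For $\ell=n$, the STN is optimal. These statements hold for any nonnegative bounded rewards.

No gap is assumed, and there may be any number of optimal or nearly optimal actions. In a deterministic game, one may replace $r_1\cdots r_j$ by $r^j$, so a single reward supplies every depth. This is why deterministic matrix games do not show the obstruction in Theorem 1.

### 4.3 Trade-off among Optimality, Capacity and Stability

A learner can also give up having an STN. It can scan repeatedly through the actions of $h$ agents, run MVR on the others, and retain the best joint action found. Its period is then proportional to $m^h$. Combining a head with such a scan matches Theorem 1 in all three resources.

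**Theorem 3 (Main result).** Let $D\ge4knm$, $P\ge1$ and $L=\ln(N/(PD))$. Writing $[x]_+=\max(x,0)$, we have

$$
\tanh^2\frac{\big[L-\ln(12800\,k^6\ln N)\big]_+}{2k}\ \le\ \Delta(D,P,k)\ \le\ \tanh^2\frac{\big[L+\ln(12k(n+1)m^2)\big]_+}{2k}.
$$

The equation $\tanh^2(L/2k)=\Delta$ is equivalent to $e^L=\big((1+\sqrt\Delta)/(1-\sqrt\Delta)\big)^k$. This gives Eq. 1.

## 5 Applications

### 5.1 One-step Matrix Games

**Depth one.** For $k=P=1$, Theorem 1 produces a game with $Q^*=1$ and an STN of value at most $4e^{-L_-}=O(D\ln N/N)$. Every convergent depth-one learner of polynomial size therefore has an STN that earns an exponentially small fraction of the optimum in some game.

**Optimal consistency.** Theorems 1 and 2 give the depth at which the goal of Wan et al. becomes attainable.

**Corollary 4.** Fix $m$, $\Delta\in(0,1)$ and $c\ge3$. Consider learners of size at most $n^c$ that have an STN in every game. The least depth for which all STNs can be optimal in every game of gap $\Delta$ is

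$$(1+o(1))\,\frac{n\ln m}{2\operatorname{artanh}\sqrt\Delta}\qquad(n\to\infty).$$

MVR attains this depth and has a unique STN.

*Proof.* With $\ell=1$ and $k>\ln(6m^{n-1})/(2\operatorname{artanh}\sqrt\Delta)$, Eq. 7 gives loss below $\Delta$. The least such $k$ gives size $knm=O(n^2)$. Conversely, for $k=O(n)$ and $P=1$, we have $L_-=n\ln m-O(\ln n)$. If $\Delta_-\ge\Delta$, Theorem 1 gives a game of gap $\Delta$ with a non-optimal STN. ∎

For comparison, thresholding an average of rewards and taking a union bound over joint actions calls for depth of order $n\ln m/\Delta^2$. The optimal order is $n\ln m/\sqrt\Delta$. With ten agents and ten actions each, Eq. 7 guarantees 90% of the optimum at depth 35, using 3,500 statistics for $10^{10}$ joint actions.

**An example.** Rescale the matrix game in Appendix C.2 of Wan et al. to the Bernoulli means

$$Q=\begin{pmatrix}1&0&0\\0&0.6&0.6\\0&0.6&0.9\end{pmatrix}.$$

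The rows have first moments $(1/3,\,0.4,\,0.5)$ and second moments $(1/3,\,0.24,\,0.39)$. Either moment alone favours the third row, which leads to value $0.9$. At depth 2, the shaped utilities of the rows reach 2 at the levels $0.775$, $0.517$ and $0.668$, respectively. MVR therefore selects the first row and then the optimal action.

### 5.2 Multi-step Tasks

Consider a cooperative Markov game with an observed state in a finite set $\mathcal S$, horizon $H$, and nonnegative bounded rewards. We extend Definition 1 as follows. A node specifies a deterministic joint policy. Anchors are triples $(t,s,u)$ whose reward and transition laws are known exactly, and they include all greedy triples. A sample consists of one triple and $k$ independent draws of its reward and next state.

**Theorem 5.**

(a) Running MVR with $\ell=1$ at every step and state gives a learner of size $H|\mathcal S|knm$. It has a unique STN, reached within $nH$ transitions, whose policy $\pi$ satisfies

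$$V^\pi\ge\operatorname{sech}^{2H}\!\left(\frac{\ln(6m^{n-1})}{2k}\right)V^*.$$

(b) Let $L_->0$ be as in Eq. 4 with $P=1$. Suppose a learner of size $D$ and depth $k$ has an STN in every two-state game of horizon $H$. Then, in some such game, $V^*=1$ and the learner has an STN with

$$V^\pi\le\operatorname{sech}^{2H}\!\left(\frac{L_-}{2k}\right).$$

The rewards of this game are deterministic functions of the transitions.

The proof is in Appendix D. Random transitions alone thus cause the obstruction. Fix $m$ and $\rho\in(0,1)$, and let $H\to\infty$ with $H$ and $|\mathcal S|\ge2$ polynomially bounded in $n$. For learners of polynomial size, the depth necessary and sufficient to retain a fraction $\rho$ of the optimal value is

$$(1+o(1))\,\frac{n\ln m}{2}\sqrt{\frac{H}{\ln(1/\rho)}}.$$

## 6 Conclusion

A complete representation is one of three interchangeable ways to overcome RO under stochastic rewards. The other two are to keep cycling and to combine several rewards of the same joint action. Eq. 1 gives the exchange rates, and a linear decomposition with Chebyshev targets attains the smallest depth.

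Two limits of the results should be kept in mind. First, we analyse expected updates and report no experiments. The sample cost of estimating the shaped utilities has not been optimized. Second, Theorem 1 allows arbitrary processing of the expected statistics and of the anchor values, but each sample contains rewards of only one joint action. Whether nonlinear functions of a finite batch of different joint actions can improve Eq. 1 remains open.

## Appendix A: Related Work

### A.1 Relative Overgeneralization and Value Decomposition Methods

The transition diagram and the goal of a unique optimal STN are due to Wan et al. (2022). Tao et al. (2026) extend this analysis to weighted QMIX, QPLEX and ResQ. They argue that a unique optimal stable point is nearly infeasible, and propose a multi-round method that uses a joint value network. Ye et al. (2022) prove that gradient descent can be suboptimal even for complete decompositions. Hu et al. (2026) study the stability of parameters that fit the entire payoff table. The guarantee for weighted QMIX also uses an unrestricted joint critic (Rashid et al., 2020).

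Optimistic updates work in deterministic tasks (Lauer & Riedmiller, 2000), and their difficulty with stochastic rewards is long known (Kapetanakis & Kudenko, 2002). Jiang & Lu (2023) address stochastic tasks by evaluating varying policies of the teammates and retaining the best estimates. This is close in spirit to the scan in Section 4.3.

These works analyse particular algorithms or families. Theorem 3 optimizes over all learners in Definition 1 and gives matching bounds in size, depth and period.

### A.2 Dimension Bounds and Moment Methods

The dimension count for $k=1$ mentioned in Section 3.1 is familiar from property elicitation (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Casalaina-Martin et al. (2017) showed that several observations per loss can greatly reduce the required dimension. They raised the problem of lower bounds with both several observations and several reports. Their losses may mix arbitrary observations, so Theorem 1 concerns a related but different model.

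Several tools used here are classical. Products of independent samples estimate the moments of a population of means (Tian et al., 2017). Chebyshev amplification of an extreme value underlies the analysis of the Lanczos method (Kuczyński & Woźniakowski, 1992). Choosing actions agent by agent is the method of conditional expectations, and it appears in multi-agent rollout (Bertsekas, 2019).

Lemma B.3 is inspired by the leverage-score reweighting of Cohen et al. (2015). Our version must control each entire polynomial curve using only one realized tangent from each curve.

## Appendix B: Proof of Theorem 1

Let

$$c_j=\cos^2\frac{(2j-1)\pi}{4k},\qquad j=1,\dots,k,$$

be the zeros of $T_k(2y-1)$. Since $\sin(\pi/4k)\ge1/(2k)$, each $c_j$ is at distance at least $1/(4k^2)$ from both 0 and 1.

Throughout Sections B.2 to B.4, $\gamma_1,\dots,\gamma_{N'}:\mathbb R\to\mathbb R^d$ are polynomial curves of degree at most $k$, and

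$$G_u=\frac1k\sum_{j=1}^k\gamma_u'(c_j)\gamma_u'(c_j)^\top.$$

For a point $y\in\{c_1,\dots,c_k\}^{N'}$, write $b_u=\gamma'_u(y_u)$ for its tangents.

### B.1 Polynomial Inequalities

We use two classical facts (Rivlin, 1990). If a polynomial $p$ has degree at most $k$ and $|p|\le1$ on $[0,1]$, then $|p'|\le2k^2$ on $[0,1]$ (Markov), and $|p(R)|\le T_k(2R-1)$ for $R\ge1$ (Chebyshev).

**Lemma B.1.** Let $f$ be a real polynomial of degree at most $k$, and put $s^2=\frac1k\sum_jf'(c_j)^2$. For $x\in[0,1]$ and $R\ge1$,

$$|f'(x)|\le\sqrt{2k}\,s,\qquad |f''(x)|\le2k^2\sqrt{2k}\,s,\qquad |f(R)-f(x)|\le T_k(2R-1)\sqrt{2k}\,s.$$

*Proof.* Expand $f'(x)=\sum_{i<k}a_iT_i(2x-1)$. Discrete orthogonality at the points $c_j$ gives $s^2=a_0^2+\frac12\sum_{i\ge1}a_i^2$. By Cauchy–Schwarz, $|f'(x)|\le\sum_i|a_i|\le\sqrt{2k}\,s$.

Markov's inequality applied to $f'$ gives the second bound. The polynomial $f-f(x)$ is bounded by $\sqrt{2k}\,s$ on $[0,1]$, so Chebyshev's inequality gives the third. ∎

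### B.2 Spread Points

Call $y$ *spread* if, for every $\xi\in\mathbb R^d$, at least $N'/(2k)$ indices $u$ satisfy

$$(\xi^\top b_u)^2\ge\xi^\top G_u\xi.$$

**Lemma B.2.** A uniformly random $y$ fails to be spread with probability at most $(3k^2N')^d\,e^{-N'/(8k)}$.

*Proof.* Let $j(u,\xi)$ be the first index $j$ that maximizes $|\xi^\top\gamma_u'(c_j)|$. The required inequality holds whenever $y_u=c_{j(u,\xi)}$. For fixed $\xi$, these events are independent and have probability $1/k$ each. By the Chernoff bound, fewer than $N'/(2k)$ of them occur with probability at most $e^{-N'/(8k)}$.

The function $u\mapsto j(u,\xi)$ is determined by the signs of the $J=k(k-1)N'$ linear forms

$$\xi^\top\big(\gamma_u'(c_j)\pm\gamma_u'(c_{j'})\big),\qquad j<j'.$$

Let $\phi(J,d)$ be the largest possible number of sign patterns of $J$ linear forms on $\mathbb R^d$, with zero counted as a sign. Adding one form at a time gives $\phi(J,d)\le\phi(J-1,d)+2\phi(J-1,d-1)$. Hence $\phi(J,d)\le(2J+1)^d\le(3k^2N')^d$. A union bound over the patterns finishes the proof. ∎

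### B.3 Balanced Weights

**Lemma B.3.** Suppose $y$ is spread and $\alpha N'>64e\,k^3d$. Then there are weights $w\in[0,1]^{N'}$, at least one of which equals 1, such that

$$w_uG_u\preceq\alpha\,\Sigma\quad\text{for every }u,\qquad\text{where }\Sigma=\sum_uw_ub_ub_u^\top.$$

*Proof.* Fix $\varepsilon>0$ and put $\Sigma_\varepsilon(w)=\varepsilon I+\sum_uw_ub_ub_u^\top$. The map

$$w\longmapsto\left(\frac{\alpha}{\max\{\alpha,\ \operatorname{tr}(\Sigma_\varepsilon(w)^{-1}G_u)\}}\right)_u$$

sends $[0,1]^{N'}$ continuously into itself. By Brouwer's theorem, it has a fixed point $w$. At this point,

$$w_u\operatorname{tr}(\Sigma_\varepsilon^{-1}G_u)\le\alpha,\qquad\text{with equality whenever }w_u<1. \tag{8}$$

We claim that some weight equals 1. Suppose not. Draw a centred Gaussian vector $\xi$ with covariance $\Sigma_\varepsilon^{-1}$, and let $X_u=w_u\,\xi^\top G_u\xi$.

By Eq. 8, each $X_u$ is a nonnegative combination of independent squared standard normals, with coefficients summing to $\alpha$. Therefore $\mathbb Ee^{-\lambda X_u}\le(1+2\lambda\alpha)^{-1/2}$ for $\lambda>0$. Taking $\lambda=1/(2\tau\alpha)$ in Markov's inequality for $e^{-\lambda X_u}$ gives

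$$\Pr(X_u<\tau\alpha)\le\sqrt{e\tau}.$$

Choose $\tau=1/(16ek^2)$, so that this probability is at most $1/(4k)$.

Since $y$ is spread, every realization of $\xi$ satisfies

$$\sum_uw_u(\xi^\top b_u)^2\ \ge\ \tau\alpha\left(\frac{N'}{2k}-\#\{u:X_u<\tau\alpha\}\right).$$

The expectation of the left side is $\operatorname{tr}(\Sigma_\varepsilon^{-1}(\Sigma_\varepsilon-\varepsilon I))\le d$. The expectation of the right side is at least

$$\frac{\tau\alpha N'}{4k}=\frac{\alpha N'}{64ek^3}>d.$$

This contradiction proves the claim.

Eq. 8 also implies $w_uG_u\preceq\alpha\Sigma_\varepsilon$. Let $\varepsilon\to0$ along a sequence on which the weights converge and the same index has weight 1. The limit has the required properties. ∎

### B.4 Exact Compensation

**Lemma B.4.** Suppose $y$ is spread, $N'\ge N/2$, $R\ge1$, and

$$\Lambda:=T_k(2R-1)\le\frac{N}{12800\,k^6d}.$$

Then there are an index $u_0$ and a point $y'$ with $y'_{u_0}=R$, with $y'_u\in[0,1]$ for $u\ne u_0$, and with

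$$\sum_u\gamma_u(y'_u)=\sum_u\gamma_u(y_u).$$

*Proof.* Set $\alpha=400k^3d/N$ and $\beta=\sqrt{2k\alpha}$. The hypotheses give

$$\alpha N'\ge200k^3d>64ek^3d,\qquad 16k^2\beta^2\Lambda\le1. \tag{9}$$

Take the weights from Lemma B.3, and choose $u_0$ with $w_{u_0}=1$. Indices of weight zero will not move, so we discard them.

*Normalization.* If $\xi\in\ker\Sigma$, then $\xi^\top G_u\xi=0$ for every remaining $u$. By Lemma B.1, $\xi^\top\gamma_u$ is constant. Thus all increments of the remaining curves lie in the range of $\Sigma$. If that range is zero, simply move $y_{u_0}$ to $R$. Otherwise, work in that range and change coordinates so that $\Sigma=I$.

Apply Lemma B.1 to $\xi^\top\gamma_u$ for each unit vector $\xi$. For $x\in[0,1]$, this gives

$$\sqrt{w_u}\,\|\gamma_u'(x)\|\le\beta,\qquad\sqrt{w_u}\,\|\gamma_u''(x)\|\le2k^2\beta. \tag{10}$$

It also shows that the displacement $\zeta=\gamma_{u_0}(R)-\gamma_{u_0}(y_{u_0})$ satisfies $\|\zeta\|\le\beta\Lambda$.

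*Linear correction.* Since $\Lambda\ge1$, Eq. 9 gives $\beta^2\le1/16$. Hence

$$B:=\sum_{u\ne u_0}w_ub_ub_u^\top=I-b_{u_0}b_{u_0}^\top\succeq\tfrac12I.$$

For a vector $q$ with $\|q\|\le2\beta\Lambda$, define $\delta_u(q)=w_u\,b_u^\top B^{-1}q$ for $u\ne u_0$. Then

$$\sum_{u\ne u_0}\delta_ub_u=q,\qquad \sum_{u\ne u_0}\frac{\delta_u^2}{w_u}=q^\top B^{-1}q\le2\|q\|^2,\qquad |\delta_u|\le2\beta\|q\|\le\frac1{4k^2}.$$

The last bound keeps $y_u+\delta_u$ in $[0,1]$.

*Removing the nonlinear error.* Let

$$E(q)=\sum_{u\ne u_0}\big(\gamma_u(y_u+\delta_u)-\gamma_u(y_u)-\delta_ub_u\big).$$

Taylor's theorem, Eq. 10 and $w_u\le1$ give

$$\|E(q)\|\le k^2\beta\sum_{u\ne u_0}\frac{\delta_u^2}{w_u}\le8k^2\beta^3\Lambda^2\le\beta\Lambda.$$

So $q\mapsto-\zeta-E(q)$ maps the ball of radius $2\beta\Lambda$ continuously into itself. At a Brouwer fixed point, $q+E(q)=-\zeta$. Setting $y'_u=y_u+\delta_u(q)$ for $u\ne u_0$ therefore cancels the displacement of $u_0$ exactly. ∎

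### B.5 Construction of the Games

Put $d=PD$ and $R=\cosh^2(L_-/2k)$. Then $1/R=1-\Delta_-$. By Eq. 2 and $\ln N>1$,

$$T_k(2R-1)=\cosh L_-\le e^{L_-}\le\frac N{12800\,k^6d}.$$

Draw independent uniform $y_u\in\{c_1,\dots,c_k\}$ for all joint actions, and let $Q(u)=y_u/R$.

Fix a list of $P$ nodes. Together they have at most $d\le N/2$ anchors. Call the other $N'\ge N/2$ actions *free*, and condition on all anchor values. By Eq. 3, the stacked statistics of the list equal a constant plus $\sum_{u\text{ free}}\gamma_u(y_u)$, for polynomial curves $\gamma_u$ in $\mathbb R^d$ of degree at most $k$.

By Lemma B.2, the free coordinates fail to be spread with probability at most $(3k^2N)^de^{-N/(16k)}$. There are at most $2^d$ lists. Since $L_->0$,

$$\frac N{16k}>800\,k^5d\ln N>d\ln(12k^2N). \tag{11}$$

The union bound over all lists is therefore less than 1. Fix a realization $Q$ that is spread for every list.

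Given a list, apply Lemma B.4 to its free coordinates. Put $Q'(u)=y'_u/R$ on the free actions and $Q'(u)=Q(u)$ on the anchors. Each listed node has the same anchor values and the same statistic in both games, so it has the same successor.

Finally, $Q'(u_0)=1$ and all other values are at most $1/R$. The action $u_0$ is free, so it is greedy at no listed node. ∎

## Appendix C: STNs under MVR

### C.1 Proof of Theorem 2

Each moment in Eq. 5 is the expectation, under uniform visitation, of $r_1\cdots r_j$ times a rescaled prefix indicator. There are $k(m^\ell+(n-\ell)m)$ moments, $m^n$ nodes and one anchor. This gives the stated size and depth.

If $Q\equiv0$, every node moves to the default node, and all claims hold. Assume $Q^*>0$.

**The level exists.** Every term averaged in Eq. 6 is at least $-1$. Hence $\max_{p\in A^\ell}W_v(p)\to\infty$ as $v\to0$. This maximum is continuous in $v$ and is at most 1 for $v\ge Q^*$. So the largest level in Algorithm 1 exists, is less than $Q^*$, and satisfies

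$$\max_{p\in A^\ell}W_v(p)=2. \tag{12}$$

**The STN is unique.** The moments of the head do not depend on the node. Therefore $v$ is the same at every node, and the head takes its final action after one transition. Once agents $1,\dots,i-1$ have their final actions, agent $i$ takes its final action at the next transition. All nodes thus reach the same STN $\hat u$ within $n-\ell+1\le n$ transitions.

**The STN is nearly optimal.** The utility $W_v(p)$ is the average of $W_v(p,a)$ over $a$. Each greedy extension therefore cannot decrease it, and Eq. 12 gives

$$T_k\big(2Q(\hat u)/v-1\big)\ge2.$$

The argument of $T_k$ is at least $-1$, so $Q(\hat u)>v$.

Now apply Eq. 12 to the head of an optimal action. All other terms of that average are at least $-1$, so

$$T_k(2Q^*/v-1)\le3m^{n-\ell}.$$

Write $Q^*/v=\cosh^2x$ with $x>0$. By Eq. 2, $e^{2kx}\le2\cosh(2kx)\le6m^{n-\ell}$. Combining this with $Q(\hat u)>v$ proves Eq. 7.

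If $\ell=n$, the head maximizes $T_k(2Q(u)/v-1)$ directly. The maximum is 2, and $T_k$ increases on $[1,\infty)$, so the maximizer is optimal. ∎

### C.2 Proof of Theorem 3

The lower bound follows from Theorem 1. For the upper bound, we first construct the scan.

**The scanning learner.** Fix $h\ge1$ and $\ell\ge1$ with $h+\ell\le n$. A node consists of an incumbent joint action, a working joint action, and a counter in $\{0,\dots,n\}$. The incumbent is the greedy action, and both joint actions are anchors.

While the counter is below $n$, the learner performs one MVR transition on the last $n-h$ coordinates of the working action and increments the counter. The first $h$ coordinates stay fixed. When the counter equals $n$, the learner does three things:

1. It replaces the incumbent by the working action if the latter is strictly better.
2. It advances the first $h$ coordinates cyclically through $A^h$.
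3. It resets the counter and the other working coordinates.

There are $(n+1)m^{2n}\le2^{2nm}$ nodes, so the size is at most $k(m^\ell+2nm)$.

The value of the incumbent never decreases. On a cycle, the incumbent is therefore never replaced, and the cycle has length exactly $(n+1)m^h$. During the cycle, the incumbent is compared with the MVR solution of the subgame containing an optimal action. By Theorem 2, its loss is at most

$$\tanh^2\frac{\ln(6m^{n-h-\ell})}{2k}, \tag{13}$$

and it is zero if $h+\ell=n$. For $h=0$, use MVR itself, which has period 1 and satisfies the same bounds.

**Choice of parameters.** Let $\ell\le n$ be largest with $km^\ell\le D/2$. Since $D\ge4knm$, we have $\ell\ge1$, and the size is at most $D$. Let $h\le n-\ell$ be the largest positive integer with $(n+1)m^h\le P$. If there is none, take $h=0$.

If $h+\ell=n$, the loss is zero. Otherwise, $m^\ell>D/(2km)$ and $m^h>P/((n+1)m)$. Hence

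$$6m^{n-h-\ell}<12k(n+1)m^2\,\frac N{PD}.$$

Substituting this into Eq. 13 proves the upper bound. ∎

## Appendix D: STNs in Multi-step Tasks

**Proof of Theorem 5(a).** At a node with policy $\pi$, the values $V_t^\pi$ are determined by the anchors. At each $(t,s)$, apply Algorithm 1 to the samples $r+V^\pi_{t+1}(s')$. Given the joint action, these samples are independent and nonnegative, with mean $Q_t^\pi(s,u)$. Summing the sizes over all pairs $(t,s)$ gives $H|\mathcal S|knm$.

The games at step $H$ do not depend on $\pi$, so their greedy actions are final after $n$ transitions. The games at step $H-1$ are then fixed, and so on. Every node reaches the same STN within $nH$ transitions.

Let $\kappa=\operatorname{sech}^2(\ln(6m^{n-1})/2k)$. At the STN, Theorem 2 gives

$$V_t^\pi(s)\ge\kappa\max_uQ_t^\pi(s,u).$$

If $V^\pi_{t+1}\ge\kappa^{H-t}V^*_{t+1}$, then $Q_t^\pi\ge\kappa^{H-t}Q_t^*$, because rewards are nonnegative. Backward induction gives $V_1^\pi\ge\kappa^HV_1^*$. ∎

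**Proof of Theorem 5(b).** Use two states, *alive* and *dead*, and start alive. The dead state is absorbing. At step $t$, action $u$ keeps the team alive with probability $Q_t(u)$. The only nonzero reward is 1, paid if the last transition ends alive.

Given the anchors of a node, its statistic is a constant plus a sum of polynomials of degree at most $k$, each in a single variable $Q_t(u)$. Draw every $Q_t$ independently as in Section B.5, with $P=1$ and $d=D$.

All greedy triples are anchors, so $H\le D$. There are thus at most $H2^D\le4^D$ pairs of a node and a step. By Lemma B.2 and Eq. 11, some realization has spread free coordinates for all these pairs.

Take an STN of that game, and apply Lemma B.4 separately at each step. Each application preserves that step's contribution to the statistic, so the node remains an STN.

In the modified game, every step has an action with survival probability 1. Hence $V^*=1$. The greedy actions of the STN are anchors, and their survival probabilities remain at most $1/R$. Therefore

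$$V^\pi\le R^{-H}=\operatorname{sech}^{2H}(L_-/2k).\qquad∎$$
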